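\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\title{Sequential escapes in weakly coupled networks of bistable oscillators: limiting rates, inhibition and universal approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When noise drives one node of a diffusively coupled bistable network out of its rest state, one expects this to encourage the other nodes to follow. We ask whether that remains true when the escaped state is an oscillation. We consider the finite networks of identical oscillatory nodes studied by Creaser, Tsaneva-Atanasova and Ashwin, with the oscillation more stable than the rest state, in the limit where the noise amplitude $\alpha$ tends to zero and the coupling strength is proportional to $\alpha^2$. For every weighted directed network we prove that the escapes converge to a Markov chain on the hypercube, and we find its rates. They are averages of a Bessel function over the stationary state of a noisy Kuramoto model on the nodes that have already escaped. For symmetric coupling no escape lowers the rate of another, and the limiting escape times are positively associated. For directed coupling an escape can suppress another by destroying the coherence of its inputs, and four is the least number of nodes for which this happens. As a result there is no constraint on the joint statistics: up to a common unit of time, every probability distribution on $[0,\infty)^n$ is approximated arbitrarily well by the escape times of $n$ marked nodes of some unweighted directed network.
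\end{abstract}

\section{Introduction}

Networks of bistable nodes are widely used to describe how a local transition spreads through a system. In the model of seizure onset of \cite{benj,kalitzin}, each node has a stable equilibrium and a stable limit cycle, the nodes are coupled diffusively, and noise carries them one after another from the first attractor to the second. Creaser, Tsaneva-Atanasova and Ashwin \cite{cta} studied these \emph{sequential escapes}. For weak coupling they proposed a master equation whose state is the set $X$ of escaped nodes. For two nodes they fitted its rates to simulations and found that it reproduces the distributions of the escape times.

Such a cascade is often called a domino effect \cite{domino}, and for nodes with one real variable the name is apt. Diffusive coupling then makes the system cooperative, whatever the directions of the edges, and cooperative systems with independent noises have positive correlations \cite{harris,herbst}. An oscillatory node, however, pulls its neighbours in a direction set by its phase. The phases are absent from the master equation of \cite{cta}, and the potential analysis there sets their difference to zero. This suggests a question that does not seem to have been considered. \emph{If all nodes are identical and all couplings are attractive, must the escape times be positively dependent? If not, which joint distributions can they have?}

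We answer this for low noise amplitude $\alpha$ and coupling strength $\beta=b\alpha^2$, which is the scale on which coupling changes the escape rates by factors of order one. Our starting point is a formula for the rates. If $r$ is the escape rate of an isolated node, then node $j$ escapes at the asymptotic rate
\begin{equation}
r\,e^{-bR_c^2d_j}\int I_0\Big(2bR_cR_{\max}\Big|\sum_{k\in X}A_{kj}e^{\ii\theta_k}\Big|\Big)\,\mu_X(\dd\theta).
\label{eq:intro}
\end{equation}
Here $A$ is the adjacency matrix, $d_j$ is the in-degree, $R_c$ and $R_{\max}$ are the radii of the unstable and stable cycles, and $I_0$ is the modified Bessel function. The measure $\mu_X$ is the stationary distribution of a noisy Kuramoto model on $X$. Through it, the rate of a node depends on escaped nodes that are not its neighbours.

Earlier work on coupled escapes has mostly concerned real-valued nodes: see \cite{bfg} for rigorous results in the gradient case, \cite{quasi} for quasipotentials of directed chains, and \cite{ik1,ik2,ik3} for mean-field reductions. In \cite{quasi} coupling can be suppressive, but there it is a quiescent node that pulls an escaped one back. For oscillatory nodes, \cite{cat} finds accelerating and decelerating domino effects by changing the coupling function, whereas we keep the linear attractive coupling of \cite{cta}. Sharp Eyring--Kramers asymptotics are known for reversible diffusions with critical manifolds \cite{abm} and for non-reversible diffusions with a Gibbs invariant measure \cite{lpm,leeseo}. The non-Gibbsian formula predicted in \cite{br} has recently been proved for double wells \cite{nectoux}. These non-reversible results assume isolated nondegenerate equilibria. They do not cover our setting, where the metastable sets are tori that carry a slow and generally irreversible motion.

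In Section~\ref{sec:master} we prove that the master equation holds in the limit, with rates \eqref{eq:intro}, for any fixed weighted directed network whose nodes have the oscillation as their deeper state. Bessel factors of this kind are familiar from escape under weak periodic forcing \cite{sdg}. The proof combines averaging by occupation measures, as in \cite{kurtz}, with an explicit test function in a resolvent identity, in the spirit of \cite{lms}. It does not use the invariant measure of the network.

In Section~\ref{sec:sym} we consider symmetric coupling. Then $\mu_X$ is a ferromagnetic XY model, and Ginibre's inequality \cite{ginibre} shows that the limiting escape times are positively associated. We also evaluate the rates for the two-node and all-to-all networks of \cite{cta}.

Section~\ref{sec:dir} contains the main result, Theorem~\ref{thm:univ}. In unweighted directed networks, the joint distributions of the escape times of $n$ marked nodes are, up to a common unit of time, dense among all distributions on $[0,\infty)^n$. For example, two escape times can have correlation coefficient arbitrarily close to $-1$. Realisation theorems for noisy network attractors were given in \cite{ap}, using specially designed cells with explicit inhibition. Here the only inhibition comes from loss of phase coherence, an idea related to communication through coherence in neuroscience \cite{fries}. We close with some limitations and open problems in Section~\ref{sec:discuss}.

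\section{The master equation for weakly coupled oscillatory nodes}
\label{sec:master}

The network of \cite{benj,cta} is
\begin{equation}
\dd z_j=\Big[f(z_j)+\beta\sum_{k}A_{kj}(z_k-z_j)\Big]\dd t+\alpha\,\dd W_j,\qquad
f(z)=(-\nu+\ii\omega)z+2z|z|^2-z|z|^4,
\label{eq:net}
\end{equation}
for $j=1,\dots,N$, with the sign of $\nu$ as in the radial equations of \cite{cta}. The real and imaginary parts of the $W_j$ are independent standard Wiener processes. We allow weights $A_{kj}\geq0$ with $A_{jj}=0$, write $d_j=\sum_kA_{kj}$, and call $k$ an \emph{input} of $j$ if $A_{kj}>0$. The radial potential of a node and its nonzero critical points are
$$
V(R)=\frac{\nu R^2}{2}-\frac{R^4}{2}+\frac{R^6}{6},\qquad
R_c=\sqrt{1-\sqrt{1-\nu}},\qquad R_{\max}=\sqrt{1+\sqrt{1-\nu}}.
$$
Throughout the paper we fix $\omega\in\mathbb{R}$, a threshold $\xi\in(R_c,R_{\max})$, and $0<\nu<3/4$. The last condition is that of \cite{cta} and means that $V(R_{\max})<V(0)=0$. All nodes start at the origin, and the escape times are
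$$
\tau^{(j)}=\inf\{t\geq 0:|z_j(t)|\geq\xi\}.
$$

\subsection{The limiting rates}

Let $\beta=b\alpha^2$ with $b\geq 0$ fixed, and put
\begin{equation}
h=2bR_cR_{\max},\quad J=2bR_{\max}^2,\quad \kappa=\frac{R_c}{2R_{\max}},\quad
r=\frac{\nu R_c}{\alpha}\sqrt{\frac{|V''(R_c)|}{\pi}}\;e^{-2V(R_c)/\alpha^2}.
\label{eq:param}
\end{equation}
Note that $\kappa h=bR_c^2$ and $0<\kappa<1/2$. For $X\subset\{1,\dots,N\}$ consider the diffusion on the torus $\bT^X$ with generator
\begin{equation}
\cG_X=\frac12\sum_{l\in X}\Big[\frac{\partial^2}{\partial\theta_l^2}+J\sum_{k\in X}A_{kl}\sin(\theta_k-\theta_l)\frac{\partial}{\partial\theta_l}\Big].
\label{eq:kur}
\end{equation}
It is elliptic, so it has a unique stationary distribution $\mu_X$. By uniqueness, $\mu_X$ is invariant under a common rotation of the phases. For $j\notin X$ define
\begin{equation}
\rho_j^X=e^{-\kappa hd_j}\Lambda_j^X,\qquad
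\Lambda_j^X=\int I_0\Big(h\Big|\sum_{k\in X}A_{kj}e^{\ii\theta_k}\Big|\Big)\dd\mu_X
=\int\exp\Big(h\sum_{k\in X}A_{kj}\cos\theta_k\Big)\dd\mu_X,
\label{eq:rates}
\end{equation}
with $\Lambda_j^\emptyset=1$. The two integrals agree by rotation invariance.

\begin{thm}
\label{thm:master}
Fix $A$ and $b\geq0$, and let $\beta=b\alpha^2$. Consider the Markov chain that starts at $\emptyset$ and jumps from $X$ to $X\cup\{j\}$ at rate $\rho_j^X$, and let $t^{(j)}$ be the time at which $j$ is added. Then, as $\alpha\to0$,
$$
\big(r\tau^{(1)},\dots,r\tau^{(N)}\big)\longrightarrow\big(t^{(1)},\dots,t^{(N)}\big)
$$
in distribution and with all moments.
\end{thm}

The case $N=1$ shows that $1/r$ is asymptotic to the mean escape time $T(\nu,\alpha)$ of a single node. The rest of this section proves the theorem. We show that node $j$ arrives at the unstable cycle at rate $2r\rho_j^X$, and that each arrival leads to an escape with probability one half.

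\subsection{The network between escapes}

By passing to a rotating frame we may take $\omega=0$. Let $\cL$ be the generator of \eqref{eq:net}. No node visits the origin at a positive time, and in polar coordinates $z_j=R_je^{\ii\theta_j}$ we have
\begin{equation}
\dd R_j=\Big[-V'(R_j)+\frac{\alpha^2}{2R_j}+\alpha^2u_j\Big]\dd t+\alpha\,\dd B_j,\qquad
\dd\theta_j=\frac{\alpha^2\tilde u_j}{R_j}\,\dd t+\frac{\alpha}{R_j}\,\dd\tilde B_j,
\label{eq:polar}
\end{equation}
where $u_j+\ii\tilde u_j=b\sum_kA_{kj}(R_ke^{\ii(\theta_k-\theta_j)}-R_j)$. The $2N$ processes $B_j,\tilde B_j$ are independent Wiener processes by L\'evy's characterisation. We write $C,c$ for positive constants that do not depend on $\alpha$.

Fix a proper subset $X$ of the nodes. Put $R_k^X=R_{\max}$ for $k\in X$ and $R_k^X=0$ otherwise, and let $\Delta_k=|R_k-R_k^X|$. Choose $\delta$ slightly smaller than $R_{\max}-R_c$, so that
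\begin{equation}
V(R_{\max}\pm\delta)-V(R_{\max})>V(R_c).
\label{eq:delta}
\end{equation}
For the minus sign this is possible because $V(R_{\max})<0$. The plus sign follows, since the third and fifth derivatives of $V$ are positive at $R_{\max}$. Let $\sigma$ be the first time that $R_j=R_c$ for some $j\notin X$ or $\Delta_k=\delta$ for some $k\in X$.

In Lemmas~\ref{lem:occ}--\ref{lem:arr} the initial state is deterministic and satisfies
\begin{equation}
\max_k\Delta_k(0)\leq C_0\alpha
\label{eq:settled}
\end{equation}
for a fixed $C_0$. All estimates are uniform over such states. Fix $s>0$ and define the discounted occupation measure
$$
\Gamma(g)=r\,\bE\int_0^\sigma e^{-srt}g(z(t))\,\dd t,\qquad\text{so that}\qquad s\Gamma(1)=1-\bE e^{-sr\sigma}.
$$
For smooth $g$, It\^o's formula gives
\begin{equation}
\bE\big[e^{-sr\sigma}g(z(\sigma))\big]=g(z(0))+r^{-1}\Gamma(\cL g)-s\Gamma(g).
\label{eq:dynkin}
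\end{equation}

Let $U_k=[0,R_c]$ for $k\notin X$ and $U_k=[R_{\max}-\delta,R_{\max}+\delta]$ for $k\in X$. Let $\pi_k$ be the probability measure on $U_k$ with density proportional to $Re^{-2V(R)/\alpha^2}$.

\begin{lem}
\label{lem:occ}
There is a constant $C$ such that, for all nonnegative nondecreasing functions $g_1,\dots,g_N$,
$$
\Gamma\Big(\prod_kg_k(\Delta_k)\Big)\leq C\prod_k\int g_k\big(|R-R_k^X|\big)\,\pi_k(\dd R).
$$
\end{lem}

\begin{proof}
Before time $\sigma$ we have $|u_k|\leq C_1$. Let $Y_k^\pm$ solve the radial equation in \eqref{eq:polar}, driven by the same $B_k$, with $u_k$ replaced by $\pm C_1$ and with reflection at the nonzero endpoints of $U_k$. We use $Y_k^-$ only for $k\in X$. The stationary distribution of $Y_k^\pm$ is proportional to $e^{\pm2C_1R}\pi_k(\dd R)$.

Start these processes independently from their stationary distributions, conditioned on $Y_k^+(0)\geq R_k(0)$ and $Y_k^-(0)\leq R_k(0)$. By \eqref{eq:settled} and Laplace's method, these events have probabilities bounded away from zero. Hence the law of $Y_k^\pm(t)$ is at most $C\pi_k$ for every $t$. Processes with different indices $k$ are independent.

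Suppose that $R_k>Y_k^+$ during some time interval before $\sigma$. Then $Y_k^+$ is not reflected downwards in that interval. As $\alpha^2/(2R)$ is decreasing, $\dd(R_k-Y_k^+)\leq C(R_k-Y_k^+)\,\dd t$ there. Gronwall's inequality therefore shows that $R_k\leq Y_k^+$ up to time $\sigma$, and similarly $R_k\geq Y_k^-$. Thus $g_k(\Delta_k)\leq\sum_\pm g_k(|Y_k^\pm-R_k^X|)$, with only the plus sign if $k\notin X$. Multiply these bounds, take expectations and integrate over $t$.
\end{proof}

We use this together with the following consequences of Laplace's method, for fixed $\varepsilon>0$ and $j\notin X$:
\begin{equation}
\int|R-R_k^X|\,\dd\pi_k\leq C\alpha,\quad
\pi_k\big(|R-R_k^X|\geq\varepsilon\big)\leq Ce^{-c/\alpha^2},\quad
\pi_j(\dd R)\leq\frac{CR}{\alpha^2}e^{-2V(R)/\alpha^2}\dd R.
\label{eq:lap}
\end{equation}
Let $\gamma$ be the Gaussian measure on $\bC$ with density $(\nu/\pi)e^{-\nu|w|^2}$, and write $\theta_X=(\theta_k)_{k\in X}$.

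\begin{lem}
\label{lem:avg}
For $j\notin X$ and every bounded continuous function $G$ on $\bC\times\bT^X$,
$$
\Gamma\big(G(z_j/\alpha,\theta_X)\big)=\Gamma(1)\int G\,\dd(\gamma\otimes\mu_X)+o(1).
$$
\end{lem}

\begin{proof}
Lemma~\ref{lem:occ} and \eqref{eq:lap} give $\Gamma(\Delta_k)\leq C\alpha$ for all $k$. So the images of $\Gamma$ under $z\mapsto(z_j/\alpha,\theta_X)$ are tight. Let $\Gamma_*$ be a limit along any sequence of values $\alpha\to0$ and initial states. For $\psi\in C_c^\infty(\bC)$ and $\zeta\in C^\infty(\bT^X)$ we have, before time $\sigma$,
$$
\cL\big[\psi(z_j/\alpha)\zeta\big]=\zeta\,(\mathcal{O}\psi)(z_j/\alpha)+O(\alpha),\qquad
\cL\zeta=\frac{\alpha^2}{R_{\max}^2}\Big[\cG_X\zeta+O\Big(\sum_k\Delta_k\Big)\Big],
$$
where $\mathcal{O}=\frac12\nabla^2-\nu w\cdot\nabla$. For both test functions \eqref{eq:dynkin} gives $\Gamma(\cL g)=O(r)=o(\alpha^2)$. Hence
$$
\int\zeta\,\mathcal{O}\psi\,\dd\Gamma_*=0,\qquad\int\cG_X\zeta\,\dd\Gamma_*=0.
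$$
The martingale problems for $\mathcal{O}$ and $\cG_X$ are well posed. By Echeverr\'ia's theorem \cite[Theorem 4.9.17]{ek}, a finite measure that annihilates such a generator on smooth compactly supported functions is stationary. So for every $\zeta\geq0$ the first marginal of $\zeta\Gamma_*$ is a multiple of $\gamma$, which means that $\Gamma_*$ is the product of $\gamma$ and its second marginal. That marginal is a multiple of $\mu_X$.
\end{proof}

\subsection{Arrivals at the unstable cycle}

Fix $0<\varepsilon<\min(\delta,R_c/3,\xi-R_c)$ small enough that $V(R_{\max}+\varepsilon)<0$. For $j\notin X$ let $E_j$ be the event that $\Delta_k(\sigma)\leq\varepsilon$ for all $k\neq j$. On $E_j$ we have $R_j(\sigma)=R_c$, and these events are disjoint.

\begin{lem}
\label{lem:arr}
For $j\notin X$ and $s>0$,
$$
\lim_{\alpha\to0}\bE\big[e^{-sr\sigma}\one_{E_j}\big]=\frac{2\rho_j^X}{s+2\sum_{l\notin X}\rho_l^X}.
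$$
\end{lem}

\begin{proof}
\emph{The test function.} Write $R=R_j$ and
$$
\eta=bR_{\max}\sum_{k\in X}A_{kj}\cos(\theta_k-\theta_j),\qquad\text{so that}\qquad
u_j=\eta-bd_jR+O\Big(\sum_{k\neq j}\Delta_k\Big).
$$
Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$. For a large constant $M>C_0$ define
$$
q(x,\eta)=\frac1x\exp\Big(\frac{2V(x)}{\alpha^2}+bd_jx^2-2\eta x\Big),\qquad
\varphi(R,\eta)=\frac{1}{Z(\eta)}\int_0^R\chi\Big(\frac{x}{M\alpha}\Big)q(x,\eta)\,\dd x,
$$
where $Z(\eta)$ is such that $\varphi(R_c,\eta)=1$. This is the scale function of the radial motion at frozen phases, cut off near the origin. It is a smooth function of $z$ on the region visited up to time $\sigma$, and it vanishes at $z(0)$. We let $\alpha\to0$ first and $M\to\infty$ afterwards. The constants below do not depend on $M$.

Laplace's method at the endpoint $R_c$ and \eqref{eq:param} give, uniformly for bounded $\eta$,
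\begin{equation}
Z(\eta)=\frac{\nu}{2r}\exp\big(bd_jR_c^2-2\eta R_c\big)\,(1+o(1)).
\label{eq:Z}
\end{equation}
Differentiation under the integral gives $|\partial_\eta\varphi|+|\partial_\eta^2\varphi|\leq C\varphi$. By the choice of $q$,
$$
\frac{\alpha^2}{2}\partial_R^2\varphi+\Big[-V'(R)+\frac{\alpha^2}{2R}+\alpha^2(\eta-bd_jR)\Big]\partial_R\varphi
=\frac{\alpha}{2M}\chi'\Big(\frac{R}{M\alpha}\Big)\frac{q(R,\eta)}{Z(\eta)}=:S.
$$
The terms of $\cL$ that differentiate $\theta_j$ or $\theta_X$ have coefficients $O(\alpha^2/R^2)$. Therefore
\begin{equation}
|\cL\varphi-S|\leq C\alpha^2\,\partial_R\varphi\sum_{k\neq j}\Delta_k+C\alpha^2\frac{\varphi}{R^2}.
\label{eq:rem}
\end{equation}

\emph{The main term.} Put $y=R/\alpha$. The function $S$ vanishes unless $M\leq y\leq2M$, and by \eqref{eq:Z} we have, uniformly,
$$
\frac{S}{r}=\frac{\chi'(y/M)}{M}\,\frac{e^{\nu y^2}}{\nu y}\,\exp\big(2\eta R_c-bd_jR_c^2\big)+o(1).
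$$
Under $\gamma$ the modulus $y$ has density $2\nu ye^{-\nu y^2}$, and the angle $\theta_j$ is uniform and independent of it. The average of $e^{2\eta R_c}$ over $\theta_j$ is the Bessel function in \eqref{eq:rates}. So Lemma~\ref{lem:avg} gives
\begin{equation}
r^{-1}\Gamma(S)=2\rho_j^X\,\Gamma(1)+o(1).
\label{eq:main}
\end{equation}

\emph{The remainder.} For $p=1$ and $p=4$ let
$$
e_p(R)=\min(R,R_c/2)^{-p}\,e^{2V(R)/\alpha^2}\,\one_{\{R\geq M\alpha\}}.
$$
Since $xV'(x)\geq cx^2$ on $[0,R_c/2]$, these functions are nondecreasing on $[0,R_c]$ when $M$ is large. By \eqref{eq:lap},
\begin{equation}
\int e_1\,\dd\pi_j\leq C\alpha^{-2},\qquad\int e_4\,\dd\pi_j\leq C\alpha^{-4}M^{-2}.
\label{eq:ep}
\end{equation}
By \eqref{eq:Z} we have $\partial_R\varphi\leq CrR^{-1}e^{2V(R)/\alpha^2}\one_{\{R\geq M\alpha\}}$. To integrate this, note that for $M\alpha\leq x\leq R_c/2$ and $M$ large,
$$
x^{-1}e^{2V(x)/\alpha^2}\leq C\alpha^2\frac{\dd}{\dd x}\big[x^{-2}e^{2V(x)/\alpha^2}\big].
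$$
For $R_c/2\leq x\leq R\leq R_c$ we have $V(R)-V(x)\geq c(R-x)^2$, so the integral over this range is at most $C\alpha e^{2V(R)/\alpha^2}$. It follows that
\begin{equation}
\varphi+\partial_R\varphi\leq Cre_1,\qquad\varphi/R^2\leq Cr(\alpha^2e_4+\alpha e_1).
\label{eq:phib}
\end{equation}
Insert \eqref{eq:phib} into \eqref{eq:rem} and apply Lemma~\ref{lem:occ} with \eqref{eq:lap} and \eqref{eq:ep}. This gives
$$
r^{-1}\Gamma(|\cL\varphi-S|)\leq C(\alpha+M^{-2}),\qquad\Gamma(\varphi)\leq Cr\alpha^{-2}=o(1).
$$
Together with \eqref{eq:dynkin} and \eqref{eq:main} we obtain
\begin{equation}
\bE\big[e^{-sr\sigma}\varphi(z(\sigma))\big]=2\rho_j^X\,\Gamma(1)+O(M^{-2})+o(1).
\label{eq:flux}
\end{equation}

\emph{Other ways of stopping.} Let $\psi$ be a smooth function of the radii $R_k$, $k\neq j$, with values in $[0,1]$, defined by $\psi=1-\prod_{k\neq j}[1-\chi(2\Delta_k/\varepsilon)]$. It vanishes if all these $\Delta_k$ are at most $\varepsilon/2$, and equals $1$ if one of them is at least $\varepsilon$. The bounds above give $|\cL\varphi|\leq Cre_1$, because $\varphi=0$ for $R\leq M\alpha$. Hence
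$$
|\cL(\psi\varphi)|+\psi\varphi\leq Cre_1(R)\sum_{k\neq j}\one_{\{\Delta_k\geq\varepsilon/2\}}.
$$
By \eqref{eq:dynkin} and Lemma~\ref{lem:occ}, $\bE[e^{-sr\sigma}(\psi\varphi)(z(\sigma))]\leq C\alpha^{-2}e^{-c/\alpha^2}$. At time $\sigma$ we have
$$
\one_{E_j}\leq\one_{\{R_j=R_c\}}\leq\varphi\leq\one_{E_j}+\psi\varphi.
$$
Since $M$ is arbitrary, \eqref{eq:flux} shows that both $\bE[e^{-sr\sigma}\one_{E_j}]$ and $\bE[e^{-sr\sigma}\one_{\{R_j(\sigma)=R_c\}}]$ equal $2\rho_j^X\Gamma(1)+o(1)$.

Next let $k\in X$, and take $\delta'<\delta$ that still satisfies \eqref{eq:delta}. Then $\pi_k(|R-R_{\max}|\geq\delta')=o(r)$. Apply \eqref{eq:dynkin} and Lemma~\ref{lem:occ} to a smooth nonnegative function of $\Delta_k$ that vanishes on $[0,\delta']$ and equals $1$ at $\delta$. This gives $\bE[e^{-sr\sigma}\one_{\{\Delta_k(\sigma)=\delta\}}]=o(1)$. Summing over all ways of stopping,
$$
1-s\Gamma(1)=\bE e^{-sr\sigma}=2\Gamma(1)\sum_{l\notin X}\rho_l^X+o(1).
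$$
This determines the limit of $\Gamma(1)$ and proves the lemma.
\end{proof}

\subsection{From arrivals to escapes}

\begin{lem}
\label{lem:half}
Let $j\notin X$, and suppose that $R_j(0)=R_c$ and $\Delta_k(0)\leq\varepsilon$ for $k\neq j$. Put $t_\alpha=(\log\alpha)^2$, and let $X'$ consist of $X$ and all nodes that reach $\xi$ by time $t_\alpha$. Uniformly over such initial states, $\bP(X'=X)$ and $\bP(X'=X\cup\{j\})$ both tend to $1/2$, and $\alpha^{-1}\max_k|R_k(t_\alpha)-R_k^{X'}|$ is tight.
\end{lem}

\begin{proof}
Stop the process when it leaves a large ball. The coupling drift is then $O(\alpha^2)$, so by Girsanov's theorem the relative entropy between the coupled and uncoupled laws on $[0,t_\alpha]$ is $O(\alpha^2t_\alpha)$. Their total variation distance tends to zero, and we may assume $b=0$. The radii are now independent one-dimensional diffusions.

The scale density $x^{-1}e^{2V(x)/\alpha^2}$ and Laplace's method show that $R_j$ leaves $(R_c-\varepsilon,R_c+\varepsilon)$ through either end with probability tending to $1/2$. On this interval $\cL\log(C\alpha^2+(R_j-R_c)^2)\geq c$ if $C$ is large, so the mean exit time is $O(|\log\alpha|)=o(t_\alpha)$.

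From this exit time for node $j$, and from time zero for the others, each radius starts in one of the two components of $\{V\leq V(R_c)-2c_1\}$, for some $c_1>0$. By It\^o's formula and Doob's inequality, $V(R_k)$ increases by at most $O(\alpha\sqrt{t_\alpha})$, in probability, up to time $t_\alpha$. With probability tending to one, $R_k$ therefore stays in the corresponding component of $\{V\leq V(R_c)-c_1\}$, and the stopping has no effect. Let $R_*\in\{0,R_{\max}\}$ be the minimum of $V$ in that component. There we have $\cL(R_k-R_*)^2\leq-c(R_k-R_*)^2+C\alpha^2$, so $(R_k(t_\alpha)-R_*)/\alpha$ is tight. Since $R_c+\varepsilon<\xi<R_{\max}$, the claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:master}]
The initial state satisfies \eqref{eq:settled} for $X=\emptyset$. Apply Lemmas~\ref{lem:arr} and~\ref{lem:half} alternately, using the strong Markov property. The tightness in Lemma~\ref{lem:half} restores \eqref{eq:settled} after each round, outside an event whose probability is small when $C_0$ is large. Also $rt_\alpha\to0$, and no node outside $X$ reaches $\xi$ before $\sigma$. So any fixed number of rounds converges in distribution, on the time scale $1/r$, to the following process: each $j\notin X$ makes attempts at rate $2\rho_j^X$, and each attempt succeeds independently with probability $1/2$. This process ends after finitely many attempts, and its successful attempts form the chain in the theorem. This proves convergence in distribution.

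For the moments it suffices to show that $\bP_z(\tau^{(j)}>C/r)\leq1/2$ for all initial states $z$ and all small $\alpha$, since the Markov property then gives uniform exponential tails. The function $Q=\sum_k|z_k|^2$ satisfies $\cL Q\leq C-cQ^3$. By Jensen's inequality $\bE_zQ(z(1))$ is bounded uniformly in $z$, so $Q(z(1))\leq C$ with probability at least $7/8$. Moreover
$$
\cL e^{Q/\alpha^2}=\alpha^{-2}e^{Q/\alpha^2}(\cL Q+2Q)\leq C\alpha^{-2}e^{C/\alpha^2}.
$$
Hence, for $C_2$ large, the probability that $Q$ then reaches $C_2$ within time $r^{-2}$ tends to zero. Until it does so, $u_j\geq-C_3$, and $R_j$ dominates the solution of the radial equation with $u_j$ replaced by $-C_3$. From any point below $\xi$, the mean time for that solution to reach $\xi$ is at most
$$
\frac{2}{\alpha^2}\int_0^\xi\int_0^x\frac yx\exp\Big(\frac{2(V(x)-V(y))}{\alpha^2}+2C_3(x-y)\Big)\dd y\,\dd x\leq\frac Cr.
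$$
Markov's inequality completes the proof.
\end{proof}

\section{Sequential escapes for bidirectional coupling}
\label{sec:sym}

If $A$ is symmetric then \eqref{eq:kur} is reversible, and $\mu_X$ is the Gibbs measure of the XY model,
\begin{equation}
\mu_X(\dd\theta)\propto\exp\Big(J\sum_{\{k,l\}\subset X}A_{kl}\cos(\theta_k-\theta_l)\Big)\dd\theta.
\label{eq:xy}
\end{equation}

\subsection{Positive dependence of escape times}

A random vector is \emph{positively associated} if any two bounded, measurable, coordinatewise nondecreasing functions of it have nonnegative covariance.

\begin{thm}
\label{thm:sym}
Suppose that $A$ is symmetric, or that $N\leq3$. Then for every $b\geq0$ and all distinct $j,l\notin X$,
\begin{equation}
\rho_j^{X\cup\{l\}}\geq I_0(hA_{lj})\,\rho_j^X\geq\rho_j^X.
\label{eq:mono}
\end{equation}
The limiting escape times $(t^{(1)},\dots,t^{(N)})$ are positively associated. In particular, for $\beta=b\alpha^2$ we have $\lim_{\alpha\to0}r^2\operatorname{Cov}(\tau^{(j)},\tau^{(l)})\geq0$ for all $j,l$.
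\end{thm}

\begin{proof}
Ginibre's inequality \cite{ginibre} states that under a measure of the form \eqref{eq:xy}, with nonnegative couplings, any two functions $\cos(m\cdot\theta)$ with integer vectors $m$ have nonnegative covariance. The last integrand in \eqref{eq:rates} is a uniformly convergent sum of such functions with nonnegative coefficients. Its mean is therefore nondecreasing in each coupling in \eqref{eq:xy}.

Apply this on $X\cup\{l\}$. If the couplings between $l$ and $X$ are set to zero, then $\theta_l$ is uniform and independent of $\theta_X$, and the mean is $I_0(hA_{lj})\Lambda_j^X$. Restoring the couplings gives \eqref{eq:mono} for symmetric $A$. If $N\leq3$ then $X\cup\{l\}$ has at most two elements. On a pair $\{k,l\}$ the stationary phase difference $\phi$ has density proportional to $\exp(\frac12J(A_{kl}+A_{lk})\cos\phi)$. So \eqref{eq:xy} holds with the symmetrised weight, and the same argument applies.

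Association follows by the standard argument for monotone processes, which goes back to \cite{harris}. Give each node an independent unit Poisson process on $[0,\infty)\times[0,\max_{j,X}\rho_j^X]$. Let $j$ escape at its first point $(t,u)$ with $u\leq\rho_j^{X(t-)}$. This constructs the chain of Theorem~\ref{thm:master}. By \eqref{eq:mono} and induction over the points, adding points can only enlarge $X(t)$. Hence every $t^{(j)}$ is a nonincreasing function of the point configuration. By the Harris--FKG inequality \cite[Theorem 20.4]{lp}, any two bounded nonincreasing functions of a Poisson process have nonnegative covariance. The last claim follows by truncation and the convergence of moments.
\end{proof}

\subsection{Two nodes and the all-to-all coupled case}

As in \cite{cta}, let $T_2^{1|0}$ be the mean time to the first escape of two bidirectionally coupled nodes, and $T_2^{2|1}$ the mean time between the two escapes. Theorem~\ref{thm:master} gives
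\begin{equation}
\frac{T_2^{1|0}}{T(\nu,\alpha)}\to\frac{e^{\kappa h}}{2},\qquad
\frac{T_2^{2|1}}{T(\nu,\alpha)}\to\frac{e^{\kappa h}}{I_0(h)},\qquad h=\frac{2\sqrt\nu\,\beta}{\alpha^2}.
\label{eq:two}
\end{equation}
Since $I_0(h)=1+O(h^2)$, very weak coupling delays both escapes. In this limit, the decrease of $T_2^{2|1}$ observed in \cite{cta} is thus preceded by a small rise. Setting the phase difference to zero would replace $I_0(h)$ by $e^h$ and miss it. The limit is only a rough guide at the noise level simulated in \cite{cta}. For $\nu=0.2$, $\alpha=0.05$ and $\beta=0.01$, \eqref{eq:two} gives $0.76$ and $0.19$, while the values reported there give $0.69$ and $0.42$.

For all-to-all coupling, \eqref{eq:rates} supplies the rates in the explicit solution \cite[Proposition 1]{cta}. They have a simple form for large $N$. Take $b=b_0/N$ and $|X|/N\to x>0$. Then \eqref{eq:xy} is the mean-field XY model with coupling tending to $J_0=2b_0R_{\max}^2x$. Its order parameter $|X|^{-1}|\sum_{k\in X}e^{\ii\theta_k}|$ concentrates exponentially at the largest solution $m=m(J_0)$ of $m=I_1(J_0m)/I_0(J_0m)$, which is positive exactly when $J_0>2$; see \cite{kn}. Hence
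$$
\rho_j^X\to e^{-b_0R_c^2}\,I_0\big(2b_0\sqrt\nu\,x\,m(2b_0R_{\max}^2x)\big).
$$
So when $\alpha\to0$ and then $N\to\infty$, the domino effect needs a quorum. The escaped nodes do not raise the rate of the others until their fraction exceeds $1/(b_0R_{\max}^2)$, at which point they begin to synchronise.

\section{Sequential escapes for directed coupling}
\label{sec:dir}

From now on $A_{kj}\in\{0,1\}$, as in \cite{cta}. We study the rates \eqref{eq:rates} for large $b$.

For $k\in X$, the \emph{ancestors} of $k$ are the nodes from which $k$ can be reached by a directed path inside $X$, including $k$ itself. If $Y\subset X$ contains the ancestors of all its members, then the phases in $Y$ evolve autonomously under \eqref{eq:kur}, so their marginal is $\mu_Y$. The phases in two disjoint sets of this kind are independent, by uniqueness of the stationary distribution on their union. Each single phase is uniform. The last integral in \eqref{eq:rates} therefore obeys a \emph{product rule}: if the escaped inputs of $j$ are split into groups with disjoint sets of ancestors, then $\Lambda_j^X$ is the product of the corresponding integrals for the groups. Every factor is at least $1$, and a group with one member contributes $I_0(h)$.

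\subsection{Inhibition by loss of coherence}

The basic element is a pair of inputs $a,a'$ in which $a'$ follows the phase of $a$, unless another escaped node pulls it away.

\begin{lem}
\label{lem:deco}
Let $a,a'\in X$. Suppose that $a$ has no inputs in $X$, and that the inputs of $a'$ in $X$ are $a,w_1,\dots,w_m$. Suppose that these $m+1$ nodes have pairwise disjoint sets of ancestors, and that the ancestors of $a'$ span an acyclic graph. Put
$$
\Lambda=\int I_0\big(h|e^{\ii\theta_a}+e^{\ii\theta_{a'}}|\big)\,\dd\mu_X.
$$
If $m=0$ then $\Lambda$ equals a number $\Lambda_*(b)$ that does not depend on the network, and $\Lambda_*(b)/I_0(2h)\to(1+2\kappa)^{-1/2}$ as $b\to\infty$. If $m\geq1$ then $\Lambda/I_0(2h)\to0$.
\end{lem}

\begin{proof}
Let $\phi=\theta_{a'}-\theta_a\in(-\pi,\pi]$. Then $\Lambda/I_0(2h)$ is the mean of
$$
F_h(\phi)=I_0(2h\cos(\phi/2))/I_0(2h)\in[0,1].
$$
If $m=0$ then $\phi$ has density proportional to $e^{(J/2)\cos\phi}$. As $h/J=2\kappa$, the variable $\sqrt h\,\phi$ converges to a centred Gaussian of variance $4\kappa$. Also $F_h(x/\sqrt h)\to e^{-x^2/4}$ locally uniformly. This gives the first limit.

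Let $m\geq1$, let $Y$ be the set of ancestors of $a'$, and let $\mu_\infty$ be any weak limit of $\mu_Y$ as $b\to\infty$. Put $G_l=\sum_{k\in Y}A_{kl}\sin(\theta_k-\theta_l)$. Dividing the stationarity equation by $J$ gives
$$
\int\sum_{l\in Y}G_l\frac{\partial\zeta}{\partial\theta_l}\,\dd\mu_\infty=0\qquad\text{for all }\zeta\in C^\infty(\bT^Y).
$$
We claim that every $G_l$ vanishes $\mu_\infty$-almost surely. Since the graph is acyclic, we may assume by induction that this holds for the inputs of $l$. Taking $\zeta=\sum_{k\in Y}A_{kl}\cos(\theta_k-\theta_l)$ then gives $\int G_l^2\,\dd\mu_\infty=0$, as claimed.

In particular $G_{a'}=0$, so on the event $\phi=0$ we have $\sum_{i=1}^m\sin(\theta_{w_i}-\theta_a)=0$. The phases $\theta_a,\theta_{w_1},\dots,\theta_{w_m}$ are independent and uniform for every $b$, and hence also under $\mu_\infty$. Thus $\mu_\infty(\phi=0)=0$. Since $F_h\to0$ uniformly outside any neighbourhood of $0$, the second limit follows.
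\end{proof}

Consider the four-node network with edges $a\to a'$, $w\to a'$, $a\to j$ and $a'\to j$. By Lemma~\ref{lem:deco},
$$
\rho_j^{\{a,a',w\}}\big/\rho_j^{\{a,a'\}}\to0\qquad\text{as }b\to\infty.
$$
The escape of $w$ lowers the rate of $j$ by an arbitrarily large factor. By Theorem~\ref{thm:sym}, no escape lowers a limiting rate in any smaller network.

\subsection{Prescribing the joint distribution of escape times}

We measure approximation by the Wasserstein distance $\mathcal{W}_p$. Convergence in $\mathcal{W}_p$ is equivalent to convergence in distribution together with convergence of $p$th moments.

\begin{thm}
\label{thm:univ}
Fix $0<\nu<3/4$, $\omega$ and $\xi\in(R_c,R_{\max})$. Let $1\leq p<\infty$, let $\Pi$ be a probability distribution on $[0,\infty)^n$ with finite $p$th moment, and let $\varepsilon>0$. Then there are $N\geq n$, an adjacency matrix $A\in\{0,1\}^{N\times N}$ and constants $b,c>0$ with the following property. For all sufficiently small $\alpha$, with $\beta=b\alpha^2$, the law of
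$$
c\,r\,\big(\tau^{(1)},\dots,\tau^{(n)}\big)
$$
under \eqref{eq:net} is within $\mathcal{W}_p$-distance $\varepsilon$ of $\Pi$. In particular, these laws are weakly dense among all probability distributions on $[0,\infty)^n$.
\end{thm}

\begin{proof}
Uniform distributions on finite lists of points are dense for $\mathcal{W}_p$, and weakly dense among all distributions. So we may assume that $\Pi=K^{-1}\sum_{k=1}^K\delta_{x_k}$, with $x_k=(x_{k,1},\dots,x_{k,n})$ and $K\geq2$, allowing repetitions. We build one delay line for each $x_k$. The lines race, the winner blocks the others, and it then triggers the marked nodes at the prescribed times. An extra line, numbered $0$, is never blocked and serves to control the moments.

\emph{The network.} Choose $x_*$ larger than all the $x_{k,i}$, and put $x_{0,i}=x_*$. For a large integer $L$ let
$$
\ell(k,i)=L+1+\lfloor L^2x_{k,i}\rfloor,\qquad L_*=L+1+\lfloor L^2x_*\rfloor.
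$$
Since $\kappa<1/2$, we can choose integers $D$ and $D'$ with
\begin{equation}
D'\geq K+1/\kappa,\qquad 2<\kappa(D-D')<3,\qquad\text{and hence}\qquad\kappa(D-K)>3.
\label{eq:deg}
\end{equation}
The network has the following nodes and edges, and no others.
\begin{itemize}
\item For $0\leq k\leq K$ there is a start node $v_{k,0}$, and there are \emph{line nodes} $v_{k,1},\dots,v_{k,L_*}$. Each line node $v_{k,\ell}$ has its own \emph{pair} of nodes, joined by an edge $a_{k,\ell}\to a'_{k,\ell}$. It receives edges from $v_{k,\ell-1}$, $a_{k,\ell}$ and $a'_{k,\ell}$, which we call its three signals.
\item For all distinct $k,l\in\{1,\dots,K\}$ there is an edge $v_{l,L}\to a'_{k,L+1}$.
\item The \emph{marked node} $i\in\{1,\dots,n\}$ receives an edge from $v_{k,\ell(k,i)}$ for each $0\leq k\leq K$.
\item Each line node and each marked node has its own \emph{brake}, which is a bidirectionally complete graph on $D+1$ nodes. It receives edges from just enough nodes of its brake to make its in-degree $D$ for a line node, and $D'$ for a marked node.
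\end{itemize}
Without the brakes this graph is acyclic. It does not depend on $b$.

\emph{The rates.} Put
$$
\lambda=e^{-\kappa hD}I_0(h)\Lambda_*(b),\qquad\text{so that}\qquad h^{-1}\log\lambda\to3-\kappa D\quad\text{as }b\to\infty.
$$
Call a rate \emph{fast} if its ratio to $\lambda$ tends to infinity, and \emph{slow} if this ratio tends to zero. In any state where no brake node has escaped, \eqref{eq:rates} and \eqref{eq:deg} give the following.
\begin{enumerate}
\item[(i)] A brake node has rate $e^{-\kappa hD}$, which is slow.
\item[(ii)] Start nodes and pair nodes have in-degree at most $K$. Their rates are at least $e^{-\kappa hK}$, which is fast.
\item[(iii)] A line node with fewer than three escaped signals has rate at most $e^{(2-\kappa D)h}$, which is slow.
\item[(iv)] Suppose that all three signals of $v_{k,\ell}$ have escaped. The ancestors of $v_{k,\ell-1}$ are disjoint from those of the pair, so the product rule and Lemma~\ref{lem:deco} apply. The rate is slow if $k\geq1$, $\ell=L+1$ and some $v_{l,L}$ with $l\notin\{0,k\}$ has escaped. Here we use that the different $v_{l,L}$ have disjoint sets of ancestors. In every other case the rate is exactly $\lambda$.
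\item[(v)] A marked node with no escaped input has rate $e^{-\kappa hD'}$, which is slow. With exactly one escaped input it has rate $e^{-\kappa hD'}I_0(h)$, which is fast.
\end{enumerate}

\emph{The limit $b\to\infty$.} Measure time in the chain of Theorem~\ref{thm:master} in units of $1/\lambda$. There are finitely many states, so on any bounded time interval the following holds with probability tending to one. No slow transition occurs. All start and pair nodes escape within a time $o(1)$, before any line node. Each marked node escapes within a time $o(1)$ after the first of its inputs, before any further line node.

In the limit, therefore, each line advances one node at a time at unit rate. The only interaction is that a line $k\geq1$ cannot step from $L$ to $L+1$ once another line $l\geq1$ has reached $L$. Let $S_{k,\ell}$ be the time at which line $k$ reaches $\ell$ in this limiting process, with $S_{k,\ell}=\infty$ if it never does. We have shown that
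\begin{equation}
\lambda\big(t^{(1)},\dots,t^{(n)}\big)\longrightarrow y=(y_1,\dots,y_n),\qquad y_i=\min_{0\leq k\leq K}S_{k,\ell(k,i)},
\label{eq:y}
\end{equation}
in distribution.

To obtain moments we need bounds in all states, including those with escaped brake nodes. The bound (ii) holds in every state. Because the brakes are private, the product rule shows that a node of line $0$ with three escaped signals always has rate at least $\lambda$. The node $v_{0,L_*}$ shares no ancestor with the other inputs of a marked node. So once it has escaped, each marked node has rate at least $e^{-\kappa hD'}I_0(h)$. For large $b$, each $\lambda t^{(i)}$ with $i\leq n$ is thus stochastically dominated by a sum of $3L_*+2$ independent unit exponentials. Hence \eqref{eq:y} holds in $\mathcal{W}_p$.

\emph{The limit $L\to\infty$.} The times $S_{1,L},\dots,S_{K,L}$ are independent sums of $L$ unit exponentials. The index $k_*$ of the smallest is uniform on $\{1,\dots,K\}$, and all other lines $k\geq1$ are blocked. By the central limit theorem, the gap between the two smallest times tends to infinity in probability. Line $k_*$ needs only one further independent unit exponential time to reach $L+1$. So with probability tending to one it does so, and is never blocked.

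By the law of large numbers, $L^{-2}S_{k_*,\ell(k_*,i)}-x_{k_*,i}\to0$ and $L^{-2}S_{0,L_*}\to x_*$ in probability. Since $x_*>x_{k_*,i}$, the vector $L^{-2}y$ converges in distribution to $\Pi$. Also $0\leq y_i\leq S_{0,L_*}$, and all moments of $L^{-2}S_{0,L_*}$ are bounded in $L$. So this convergence holds in $\mathcal{W}_p$ too.

Finally, choose $L$ so that the law of $L^{-2}y$ is within $\varepsilon/3$ of $\Pi$. Then choose $b$ so that the law of $L^{-2}\lambda(t^{(1)},\dots,t^{(n)})$ is within $\varepsilon/3$ of that of $L^{-2}y$. With $c=\lambda/L^2$, Theorem~\ref{thm:master} gives the result for all small $\alpha$.
\end{proof}

For example, take $p=2$ and let $\Pi$ be uniform on the two points $(1,2)$ and $(2,1)$. This gives networks in which the correlation coefficient of $\tau^{(1)}$ and $\tau^{(2)}$ is arbitrarily close to $-1$. By Theorem~\ref{thm:sym}, its limit is nonnegative in every symmetric network.

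\section{Discussion}
\label{sec:discuss}

We have derived the master equation of \cite{cta} from the underlying stochastic differential equation, on the scale $\beta=b\alpha^2$. The phases relax in a time of order $\alpha^{-2}$. This is long compared with a single passage to the unstable cycle, but short compared with the wait between escapes. They therefore leave no memory in the limit, and yet they determine the rates.

The consequences depend on whether the edges are reciprocal. Symmetric coupling preserves the positive dependence that is familiar from real-valued nodes, while directed coupling allows any joint distribution of the marked escape times to be approximated. Within this model of seizure onset, a negative correlation between the onset times of two regions does not imply an inhibitory connection. In the limit considered here, it does imply that the coupling is asymmetric.

All our results take $\alpha\to0$ with the network and $b$ fixed, and we give no error bounds. The networks in Theorem~\ref{thm:univ} are large and contain many unmarked nodes, and the values of $b$ and $c$ depend on the target and the accuracy. We do not know whether the theorem holds with $b$ prescribed in advance. It would also be interesting to characterise the directed networks for which \eqref{eq:mono} holds, and to decide whether the escape times in a symmetric network are positively associated for all $\alpha$ and $\beta$.

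\end{document}
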